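# Lower bounds for the binary k-Clique Principle in Res(s), below and beyond s = log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the binary $k$-Clique Principle in $\mathrm{Res}(s)$, that is, Resolution over $s$-DNFs. Take a random $k$-partite graph with blocks of size $n$ and edge probability $n^{-\Theta(1/k)}$, where $k\le\log n$. Dantchev, Galesi, Ghani and Martin proved a size lower bound $n^{\Omega(k)/\mathrm d(s)}$, with $\mathrm d(s)=2^{\Theta(s^3)}$, for $s$ up to order $(\log\log n)^{1/3}$. For the same graphs we prove $n^{\Omega(k/s^2)}$ for every $s$. For explicit graphs, and $s$ up to a small multiple of $\log n$, we prove a lower bound $n^{\Omega(k/s)}$ and an upper bound $n^{O(1+k/s)}$.

We then allow any $k\le n$ and prove the lower bound $2^{k/(\log n)^{O(1+s/\log n)}}$ for random graphs. This is superpolynomial in $\mathrm{Res}(\log n)$ once $k$ exceeds a fixed power of $\log n$. For $k=n^{\Omega(1)}$ it is at least $2^{k^{1-\delta}}$ for $s$ up to a small multiple of $\log^2n/\log\log n$.

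The proof rests on a switching lemma for restrictions that fix a clique in some blocks and leave a few bits free in the others. It also gives $2^{k/(\log n)^{O(t)}}$ for the unary encoding in $\mathrm{Res}(t)$. Finally, it gives $2^{n^{1-\delta}}$ in $\mathrm{Res}(\log n)$ for the binary weak Pigeonhole Principle with at most $n^{1+c(\delta)}$ pigeons.

## 1. Introduction

A combinatorial principle that asks for witnesses in a domain of size $n$ has two usual translations into clauses. The *unary* encoding has a variable for each possible value of each witness. The *binary* encoding spells out each witness with $\log n$ bits. A unary variable corresponds to a conjunction of $\log n$ binary literals. Hence a lower bound for the binary encoding in $\mathrm{Res}(\log n)$ yields one for the unary encoding in Resolution. This observation led Dantchev, Galesi, Ghani and Martin [8] to study binary encodings in $\mathrm{Res}(s)$, with $s=\log n$ as the target.

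Their leading example is the $k$-Clique Principle. In unary, $n^{\Omega(k)}$ lower bounds on random graphs were proved for treelike Resolution in [7] and for regular Resolution in [4]. For general Resolution, Pang [15] obtained $2^{k^{1-\epsilon}}$ on random graphs, and Atserias [3] obtained $n^{\Omega(k)}$ on explicit graphs. In binary, Lauria, Pudlák, Rödl and Thapen [13] proved the optimal Resolution bound, and [8] extended it to very slowly growing $s$. Recently, de Rezende et al. [10] treated Cutting Planes and bounded-depth Resolution over parities on dense random graphs. The $\mathrm{Res}(s)$ result in their account of the area is still that of [8].

We improve that result in two ways. In its own range of $k$, we make the loss in the exponent polynomial in $s$. For larger $k$, we reach and pass $s=\log n$.

## 2. Overview of the results

Throughout, $n$ is a large power of two and $\ell=\log n$, with logarithms in base two. The random graph $\mathcal G(n,k,p)$ has $k$ blocks of $n$ vertices. Vertices in different blocks are joined independently with probability $p$. "With high probability" means with probability tending to $1$ as $n\to\infty$.

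### 2.1. The k-Clique Formulas

The distribution used in [7, 8] has $p=n^{-2(1+\epsilon)/(k-1)}$ for a constant $\epsilon>0$. The expected number of $k$-cliques is then $n^{-\epsilon k}$, so the formula is unsatisfiable with high probability. For $k\le\log n$ and $s\le(\frac15\log\log n)^{1/3}$, the bound of [8] is
$$n^{\Omega(k)/\mathrm d(s)},\qquad \mathrm d(s)=\big(s\,2^{s^2+3s}\big)^s .$$
The preliminary version [9] announced a stronger statement, which the expanded version [8] replaces by this one.

**Our results.** We assume only that $p\ge n^{-\xi/k}$ for a constant $\xi$. Taking $\xi=4(1+\epsilon)$ covers the distribution above.

**Theorem 1.** *For every $\xi\ge1$ there is $c>0$ such that the following holds with high probability for $G\sim\mathcal G(n,k,p)$, where $2\le k\le n$ and $p\ge n^{-\xi/k}$. For all $s\le c\log n/\log(k\log n)$, every $\mathrm{Res}(s)$ refutation of $\text{Bin-Clique}^n_k(G)$ has size at least $n^{ck/s^2}$. If $k\le\log^{3/2}n$, this holds for all $s\ge 1$.*

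**Theorem 2.** *For every $\eta>0$ there is $c>0$ as follows. From any $3$-regular graph $\Gamma$ on $k\le n$ vertices with edge expansion at least $\eta$, one can explicitly construct a $k$-partite graph $G_\Gamma$ with no $k$-clique. For all $s\le c\log n$, the least size of a $\mathrm{Res}(s)$ refutation of $\text{Bin-Clique}^n_k(G_\Gamma)$ lies between $n^{ck/s}$ and $n^{O(1+k/s)}$.*

For $k=\Theta(\log n)$, these lower bounds are superpolynomial when $s=o(\sqrt{\log n})$ and $s=o(\log n)$ respectively.

**Theorem 3.** *There is an absolute constant $C$ as follows. Fix $\xi\ge1$, and let $2\le k\le n$ and $p\ge n^{-\xi/k}$. With high probability over $G\sim\mathcal G(n,k,p)$, for all $s,t\ge1$:*

1. *every $\mathrm{Res}(s)$ refutation of $\text{Bin-Clique}^n_k(G)$ has size at least $2^{k/(\log n)^{C(1+s/\log n)}}$;*
2. *every $\mathrm{Res}(t)$ refutation of the unary formula $\text{Clique}^n_k(G)$ has size at least $2^{k/(\log n)^{2Ct}}$.*

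In particular, fix $\delta>0$ and let $k\ge(\log n)^{2C/\delta}$. Then the binary encoding requires size $2^{k^{1-\delta}}$ whenever
$$s\le\frac{\delta}{2C}\cdot\frac{\log n\,\log k}{\log\log n}.$$
Part 2 extends a bound of the form proved by Pang from Resolution to $\mathrm{Res}(t)$.

| graphs | range of $k$ | range of $s$ | size lower bound | source |
|---|---|---|---|---|
| random | $k\le\log n$ | $s\le(\frac15\log\log n)^{1/3}$ | $n^{\Omega(k)/2^{\Theta(s^3)}}$ | [8] |
| random | $k\le\log^{3/2}n$ | all | $n^{\Omega(k/s^2)}$ | Theorem 1 |
| explicit | $k\le n$ | $s\le c\log n$ | $n^{\Omega(k/s)}$ | Theorem 2 |
| random | $k\le n$ | all | $2^{k/(\log n)^{O(1+s/\log n)}}$ | Theorem 3 |

*Table 1. The binary $k$-Clique Principle in $\mathrm{Res}(s)$.*

### 2.2. The weak Pigeonhole Principle

For every $m>n$, it is shown in [8] that $\text{Bin-PHP}^m_n$ requires size $2^{n^{1-\delta}}$ when $s\le\log^{1/2-\epsilon}n$. The case $s=\log n$ is left open there, although it is known for a relativised principle [6]. For the unary principle with $2n$ pigeons, Razborov [16] proved exponential bounds in $\mathrm{Res}(\epsilon\log n/\log\log n)$. Arteche [2] reports a not yet verified quasipolynomial bound for that principle in $\mathrm{Res}(\log)$.

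**Our results.** We settle the binary case $s=\log n$ for moderately many pigeons.

**Theorem 4.** *For every $0<\delta<1$ there is $C$ such that, for large $n$ and all $m>n$ and $s\ge1$, every $\mathrm{Res}(s)$ refutation of $\text{Bin-PHP}^m_n$ has size $S$ satisfying*
$$\log S\ge n^{1-\delta}\Big/\Big(\frac{m\log n}{n}\Big)^{C(1+s/\log n)}.$$

Applying this with $\delta/2$ gives size $2^{n^{1-\delta}}$ in two cases, for some $c=c(\delta)>0$. One is $s=\log n$ and $m\le n^{1+c}$. The other is $m=2n$ and $s\le c\log^2n/\log\log n$.

### 2.3. Main technical contributions

Theorems 1 and 2 combine known tools. In place of the recursion on $s$ in [8], we apply Håstad's Switching Lemma [12] once. We then follow decision trees through the refutation, as Segerlind, Buss and Impagliazzo do [17]. Adversary uses an extension property in the style of [5, 7, 8, 13], scaled down to subcubes of dimension about $(\log n)/s$.

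This fails for $s\ge\log n$. A term can then read a whole block, so a restriction must fix some blocks entirely, and independent choices would falsify axioms. Our main technical contribution is Lemma 9, a switching lemma for restrictions in which the fixed blocks are conditioned to form a clique.

Its proof descends from Razborov's encoding argument, in the weighted form of [18]. The new step is to satisfy only a small subset of the terms along a long branch and to count the choices of that subset. The branch itself is never encoded. Razborov's lemma for small restrictions [16] is the closest earlier statement, and a related encoding for mild restrictions appears in [14]. The use of closures, and the discarding of locally inconsistent terms, follow Alekhnovich [1].

### 2.4. Structure of the paper

Section 3 fixes notation. Section 4 proves Theorems 1 and 2. Section 5 develops the switching lemma, which Sections 6 and 7 use for Theorems 3 and 4. Section 8 lists what remains open.

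## 3. Preliminaries

A *term* is a conjunction of literals. An *$s$-DNF* is a disjunction of terms of at most $s$ literals each, viewed as a set of terms. A partial assignment *satisfies* a term if it makes all its literals true.

A $\mathrm{Res}(s)$ refutation of a CNF is a sequence of $s$-DNFs ending in the empty one. Each line is a clause of the CNF, a logical axiom $x\vee\neg x$, or follows from earlier lines by one of the rules
$$\frac{\mathcal D_1\vee T_1\quad\mathcal D_2\vee T_2}{\mathcal D_1\vee\mathcal D_2\vee(T_1\wedge T_2)},\qquad
\frac{\mathcal D_1\vee T\quad\mathcal D_2\vee\neg T}{\mathcal D_1\vee\mathcal D_2},\qquad
\frac{\mathcal D}{\mathcal D\vee T},\qquad
\frac{\mathcal D\vee(T_1\wedge T_2)}{\mathcal D\vee T_1}.$$
Here $\neg T$ is the clause made of the negated literals of $T$. The *size* is the number of lines, which is within a factor $3$ of the number of inferences once unused lines are removed. Logical axioms are omitted in [8], and allowing them only strengthens lower bounds.

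By inspection, every rule is *strongly sound*: a partial assignment that satisfies a term of each premise satisfies a term of the conclusion.

Let $G$ be $k$-partite, with each block a copy of $\{0,1\}^\ell$. A *non-edge* is a non-adjacent pair of vertices from different blocks. The formula $\text{Bin-Clique}^n_k(G)$ has $\ell$ variables for each block, which name a vertex of that block. For each non-edge it has the clause of width $2\ell$ forbidding both ends to be named. We identify a clique with the partial assignment that names its vertices.

Each clause excludes a fraction $n^{-2}$ of all assignments. Therefore
$$\text{every refutation of }\text{Bin-Clique}^n_k(G)\text{ has size at least }n^2.\tag{1}$$

The unary formula $\text{Clique}^n_k(G)$ has a variable $v_{i,a}$ for vertex $a$ of block $i$. Its clauses are $\bigvee_av_{i,a}$ for each block and $\neg v_{i,a}\vee\neg v_{j,a'}$ for each non-edge. The formula $\text{Bin-PHP}^m_n$ is $\text{Bin-Clique}^n_m(G)$ for the graph whose non-edges are the pairs of copies of the same string.

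A *pattern* is a string in $\{0,1,*\}^\ell$. The vertices of a block that match it form a *subcube*, whose dimension is the number of stars.

**Lemma 5** (Håstad [12]; this form is [18, Lemma 1]). *Let $\rho$ independently leave each variable unset with probability $q<1/9$, and otherwise set it uniformly. For any $s$-DNF $\mathcal D$, the probability that $\mathcal D{\restriction}_\rho$ has no decision tree of depth less than $h$ is at most $(9qs)^h$.*

## 4. Res(s) and k-Clique: short terms

### 4.1. The property of G that we need

**Definition 6.** A graph $G$ is *$(d,b)$-extendable* if it has a nonempty family $\mathcal K$ of cliques, closed under subsets, with the following property. Let $K\in\mathcal K$ with $|K|<d$, and let $Q$ be a subcube of dimension $b$ in a block missed by $K$. Then $K\cup\{v\}\in\mathcal K$ for some $v\in Q$.

**Lemma 7.** *Let $b=\lfloor\ell/(72s)\rfloor\ge1$. If $G$ is $(d,b)$-extendable, then every $\mathrm{Res}(s)$ refutation of $\text{Bin-Clique}^n_k(G)$ has size at least $2^{\lfloor db/3\rfloor}(1-e^{-b/2})^k$.*

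*Proof.* Put $h=\lfloor db/3\rfloor$ and suppose there is a smaller refutation. Draw $\rho$ as in Lemma 5 with $q=1/(18s)$. The expected number of stars in a block is at least $4b$. By the Chernoff bound, a block has fewer than $2b$ stars with probability at most $e^{-b/2}$. So all blocks have at least $2b$ stars with probability at least $(1-e^{-b/2})^k$.

Each line fails to have a decision tree of depth less than $h$ with probability at most $2^{-h}$. We can therefore fix $\rho$ so that every block has at least $2b$ stars and every line has such a tree.

Let $\alpha$ be a partial assignment to the starred variables. Call a block *heavy* if $\alpha$ sets at least $b$ of its variables. Call $\alpha$ *safe* if some $K\in\mathcal K$ meets exactly the heavy blocks and agrees with $\rho\alpha$. The empty assignment is safe, and so is every subassignment of a safe assignment.

A safe $\alpha$ with $|\alpha|<db$ extends safely to any further starred variable. There are three cases.

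- If the variable is in a heavy block, answer according to $K$.
- If its block will not become heavy, answer arbitrarily.
- Otherwise, the vertices of the block that agree with $\rho\alpha$ form a subcube of dimension more than $b$. Since $|K|<d$, we can extend $K$ inside this subcube and answer according to the new vertex.

We now walk backwards from the last line. We maintain a safe $\alpha$ with $|\alpha|<h$ such that the current line is identically false under $\rho\alpha$. Initially $\alpha$ is empty.

At an inference, extend $\alpha$ safely along the decision tree of each premise in turn. This involves fewer than $3h\le db$ variables in all. By soundness, one of the trees reaches a leaf labelled $0$. Move to that premise, and keep only the assignment on the branch to that leaf.

The walk ends at an initial line that is identically false, so at the clause of a non-edge. Both its blocks are fully set by $\rho\alpha$, and hence are heavy. Then $K$ contains the non-edge, which is impossible. ∎

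### 4.2. Random graphs

*Proof of Theorem 1.* Let $b=\lfloor\ell/(72s)\rfloor$ and $d=\lceil kb/(2\xi\ell)\rceil$. If $c\le1/300$ and $s\le c\ell/\log(k\ell)$, then $2^{b/2}\ge5k\ell$. We show that the family of all cliques makes $G$ $(d,b)$-extendable.

Fix a set $K$ of fewer than $d$ vertices from distinct blocks, and a subcube $Q$ of dimension $b$ in another block. Each vertex of $Q$ is independently adjacent to all of $K$ with probability $p^{|K|}\ge2^{-b/2}$. So the probability that none is adjacent to all of $K$ is at most $\exp(-2^{b/2})\le n^{-5k}$. There are at most $\ell(n+1)^kk3^\ell\le n^{4k}$ choices of $(s,K,Q)$. Hence, with high probability, $G$ is $(d,b)$-extendable for all these $s$ at once.

We have $(1-e^{-b/2})^k\ge1/2$ and $b\ge\ell/(144s)$. By Lemma 7 and (1), the size $S$ of a refutation satisfies
$$2\log S\ge\log S+2\ge\frac{db}3\ge\frac{kb^2}{6\xi\ell}\ge\frac{k\ell}{6\cdot144^2\,\xi s^2}.$$
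This proves the first statement for small enough $c$.

If $k\le\ell^{3/2}$ and $s>c\ell/\log(k\ell)$, then $ck/s^2\le2$ for large $n$, and (1) gives the second statement. ∎

### 4.3. Explicit graphs

We use the Tseitin contradiction on an expander [19]. Let $\Gamma$ be $3$-regular on $[k]$, with at least $\eta|U|$ edges leaving each set $U$ of at most $k/2$ nodes. Give node $1$ charge $1$ and all other nodes charge $0$.

For each node $i$, four assignments to its three edges have parity equal to its charge. Number them $0,\dots,3$. A string in block $i$ *represents* the assignment whose number is the Hamming weight of the string modulo $4$.

In $G_\Gamma$, two strings in different blocks are adjacent unless the assignments they represent disagree on a common edge. The total charge is odd, so $G_\Gamma$ has no $k$-clique.

*Proof of Theorem 2, lower bound.* By (1) we may assume $k\ge13/\eta$. Put $d=\lfloor\eta k/13\rfloor$, so that $d\ge\eta k/26$.

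If $F$ is a set of at most $3d$ edges, then $\Gamma-F$ has a component with more than $k/2$ nodes, which we call *giant*. Otherwise some union of components would have between $k/4$ and $k/2$ nodes. At least $\eta k/4>3d$ edges would leave it, all of them in $F$.

Let $K$ be a set of at most $d$ strings from distinct blocks, and let $F(K)$ be the set of edges at the corresponding nodes. Put $K$ in $\mathcal K$ if some assignment $y$ to all edges agrees with the assignments represented in $K$ and violates parity only in the giant component of $\Gamma-F(K)$. The family $\mathcal K$ consists of cliques, contains $\emptyset$, and is closed under subsets.

Suppose $K\in\mathcal K$ has $|K|<d$ and misses block $i$. Let $F'$ be $F(K)$ together with the edges at $i$. Pick a node $z$ in the giant component of $\Gamma-F'$. Then $z\ne i$, and $z$ also lies in the giant component of $\Gamma-F(K)$.

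Flip $y$ along a path in $\Gamma-F(K)$ from each violated node to $z$. Afterwards only $z$ can be violated, so $y$ induces one of the four assignments at $i$. Every subcube of dimension at least $3$ contains a string representing that assignment, and adding such a string keeps $K$ in $\mathcal K$. Thus $G_\Gamma$ is $(d,b)$-extendable for all $b\ge3$.

For small $c$ and $s\le c\ell$, the number $b=\lfloor\ell/(72s)\rfloor$ exceeds any given constant. Lemma 7 then gives
$$\log S\ge\eta kb/78-1-k=\Omega(k\ell/s).\qquad∎$$

*Proof of Theorem 2, upper bound.* Split each block into at most $2\ell/s$ groups of at most $s$ variables. This makes $M\le2k\ell/s$ groups. A *full term* on a group specifies all its variables. For a group $g$ and a residue $r$, let $\Phi_{g,r}$ be the disjunction of the full terms on $g$ whose Hamming weight is not $r$ modulo $4$.

For $\mathcal D$ with polynomially many terms, each of the following derivations takes $n^{O(1)}$ lines.

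(a) *Derive $\mathcal D\vee\Phi_{g,r}$ from the lines $\mathcal D\vee\neg T$, where $T$ ranges over the full terms on $g$ of residue $r$.* For every other full term $T$, derive $T\vee\neg T$ from logical axioms. Weakening now gives $\mathcal D\vee\Phi_{g,r}\vee\neg T$ for all full terms $T$. Finish with a complete tree of cuts on the variables of $g$.

(b) *Derive $\mathcal D$ from the four lines $\mathcal D\vee\Phi_{g,r}$.* Let $T$ be a full term of residue $r$. Every term of $\Phi_{g,r}$ contains a literal of $\neg T$, so weakening gives $\mathcal D\vee\neg T$. Again finish with a complete tree of cuts.

Fix a residue $r_g$ for each group. These residues determine an assignment at every node of $\Gamma$, and two nodes $i,j$ must disagree on an edge. So every pair of strings in blocks $i,j$ with the prescribed residues is a non-edge.

Starting from the clauses of these non-edges, apply (a) to the groups of the two blocks one after another, and then weaken. This derives $\bigvee_g\Phi_{g,r_g}$ in $n^{O(1)}$ lines. Do so for all $4^M$ choices of residues, and then eliminate the groups one at a time by (b). The total size is $4^Mn^{O(1)}=n^{O(1+k/s)}$. ∎

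## 5. A switching lemma for long terms

In this section $G$ is any $k$-partite graph with $k\le n^2$ in which each vertex lies in at most $\theta n$ non-edges, where $\theta\ge\ell$ is an integer. Fix an integer $1\le b\le\ell/2$ and put
$$B=2^b,\qquad\gamma=\frac{256b}{\ell},\qquad\Delta=6\theta B^2,\qquad\Lambda=(1+\gamma)^s\le e^{256bs/\ell}.$$

### 5.1. The restrictions

A pattern with $j$ stars is *open* if $b\le j\le2b$, and then its weight is $\gamma^j$. A pattern with no stars is *closed*, and its weight is
$$w_0=\sum_{j<b}\binom\ell j\gamma^j.$$

A restriction $\rho=(\rho_1,\dots,\rho_k)$ is *admissible* if each $\rho_i$ is open or closed and the closed patterns, read as vertices, form a clique $K_\rho$. Its weight $w(\rho)$ is the product of the weights of its patterns. We draw an admissible $\rho$ with probability proportional to $w(\rho)$. For an open block $i$, let $Q_i$ be the subcube of $\rho_i$.

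Call $\rho$ *tame* if both of the following hold.

- **(T1)** For each open block $i$, fewer than $6\theta$ vertices of $K_\rho$ form a non-edge with some vertex of $Q_i$.
- **(T2)** For each vertex $v$ of $G$, fewer than $\Delta$ of the subcubes $Q_i$ contain a vertex that forms a non-edge with $v$.

**Lemma 8.** *With high probability, $\rho$ is tame.*

*Proof.* The open patterns of one block have total weight at least
$$\binom\ell{2b}2^{\ell-2b}\gamma^{2b}\ge n\Big(\frac{\ell\gamma}{4b}\Big)^{2b}=n\,4096^b.$$
Also $w_0\le\sum_{j<b}(256b)^j/j!\le(256e)^b\le4096^b/B^2$.

Condition on the patterns of all blocks other than $i$. Every open pattern remains permitted in block $i$. So, for any vertex $v$ of block $i$, the conditional probabilities satisfy
$$\Pr[v\in K_\rho]\le\frac1{nB^2},\qquad\Pr[i\text{ is open and }v\in Q_i]\le\frac{B^2}n.$$
The second bound holds because $|Q_i|\le B^2$ and the weights are invariant under translations of $\{0,1\}^\ell$. By the chain rule, these bounds multiply over distinct blocks.

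For (T1), condition on $\rho_i$. At most $\theta nB^2$ vertices form a non-edge with a vertex of $Q_i$. So (T1) fails at $i$ with probability at most
$$\binom{\theta nB^2}{6\theta}(nB^2)^{-6\theta}\le(e/6)^{6\theta}\le n^{-6}.$$
Likewise, (T2) fails at $v$ with probability at most $\binom{\theta n}{\Delta}(B^2/n)^\Delta\le(e/6)^\Delta\le n^{-6}$. There are at most $2n^3$ events in all. ∎

A *position* for $\rho$ is a set $P$ of vertices from the subcubes $Q_i$, at most one from each, such that $K_\rho\cup P$ is a clique. We write $\operatorname{dom}P$ for the set of its blocks, and $\rho P$ for the extension of $\rho$ that names its vertices.

For a term $T$, let $\operatorname{bl}(T)$ be the set of blocks in which $T$ has a variable starred by $\rho$. The term $T$ is *live* at $P$ if $\rho P'$ satisfies $T$ for some position $P'\supseteq P$.

Let $\mathcal D$ be an $s$-DNF with its terms in a fixed order. A *run of length $r$* for $\mathcal D$ is a chain of positions $\emptyset=P_0\subseteq\dots\subseteq P_r$, together with terms $T_1,\dots,T_r$, such that for each $j$:

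- $T_j$ is the first term of $\mathcal D$ that is live at $P_{j-1}$;
- $\rho P_{j-1}$ does not satisfy $T_j$;
- $\operatorname{dom}P_j=\operatorname{dom}P_{j-1}\cup\operatorname{bl}(T_j)$.

### 5.2. Long runs are unlikely

**Lemma 9** (Switching Lemma). *Let $\mathcal D$ be an $s$-DNF, and let $u,r$ be positive integers with $r\ge4s\Delta\Lambda u$. The probability that $\rho$ is tame and $\mathcal D$ has a run of length $r$ is at most $2^{-u}$.*

*Proof.* We define chains of restrictions and bound their total weight. We then show that each bad restriction ends many chains.

*Step 1: chains.* Let $\sigma$ be an admissible restriction that satisfies some term of $\mathcal D$. Let $X_i$ be the set of coordinates of block $i$ that occur in the first such term. Call an admissible $\sigma'$ a *relaxation* of $\sigma$ if, for each $i$, one of the following holds:

- $\sigma'_i=\sigma_i$;
- $\sigma'_i$ is obtained from $\sigma_i$ by starring a nonempty subset of $X_i$ and, only if $\sigma_i$ is closed, fewer than $b$ further coordinates.

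If $\sigma_i$ is open, the possible $\sigma_i'$ have total weight at most $(1+\gamma)^{|X_i|}w(\sigma_i)$. If $\sigma_i$ is closed, they have total weight at most
$$w_0+\big((1+\gamma)^{|X_i|}-1\big)\sum_{j<b}\binom\ell j\gamma^j=(1+\gamma)^{|X_i|}w_0.$$
Since $\sum_i|X_i|\le s$, the relaxations of $\sigma$ have total weight at most $\Lambda w(\sigma)$.

A *chain* is a sequence $\sigma^1,\dots,\sigma^{u+1}$ of admissible restrictions, each after the first a relaxation of the one before. Let $Z$ be the total weight of all admissible restrictions. By induction on $u$,
$$\sum_{\text{chains}}w(\sigma^{u+1})\le\Lambda^uZ.\tag{2}$$

Now fix a tame $\rho$ with a run of length $r$. We show that $\rho$ is the last entry of at least $(2\Lambda)^u$ chains. With (2), this proves the lemma.

*Step 2: terms that do not interfere.* Put $N_j=\operatorname{bl}(T_j)\setminus\operatorname{dom}P_{j-1}$. These sets are pairwise disjoint. They are nonempty, because $T_j$ is live but not yet satisfied. In particular, the terms $T_j$ are distinct.

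Since $T_j$ is live at $P_{j-1}$, we can choose a position $\tau_j$ with domain $\operatorname{bl}(T_j)$ such that $P_{j-1}\cup\tau_j$ is a position and $\rho\tau_j$ satisfies $T_j$.

For $i<j$, say that $i$ *interferes* with $j$ if some block of $N_i$ either lies in $\operatorname{bl}(T_j)$, or has in its subcube a vertex forming a non-edge with a vertex of $\tau_j$. By (T2) and the disjointness of the $N_i$, at most $s\Delta$ indices interfere with any given $j$. Colour $1,\dots,r$ greedily with $s\Delta+1$ colours. The largest colour class is a set $M$ with no interfering pair, and
$$|M|\ge\frac r{2s\Delta}\ge2\Lambda u.$$

Take any $j_1<\dots<j_u$ in $M$. We claim that, for each $a$,
$$R_a=P_{j_a-1}\cup\tau_{j_a}\cup\dots\cup\tau_{j_u}\quad\text{is a position.}\tag{3}$$
It suffices to check pairs of vertices. A vertex of $P_{j_a-1}$ and a vertex of $\tau_j$, with $j\ge j_a$, both lie in the position $P_{j-1}\cup\tau_j$.

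Now take $v\in\tau_i$ and $v'\in\tau_j$, with $i<j$ in $M$. If the block of $v$ is not in $N_i$, then $v\in P_{i-1}\subseteq P_{j-1}$, and the same argument applies. If it is in $N_i$, then $v$ and $v'$ lie in different blocks and are adjacent, because $i$ does not interfere with $j$. This proves (3).

*Step 3: one chain for each choice of $j_1,\dots,j_u$.* Put $\sigma^{u+1}=\rho$. For $a=u,\dots,1$, obtain $\sigma^a$ from $\sigma^{a+1}$ as follows. Fill the stars at variables of $T_{j_a}$ according to $\tau_{j_a}$. If this leaves a block with fewer than $b$ stars, fill those too according to $\tau_{j_a}$.

Every pattern of $\sigma^a$ is open or closed. By (3) and induction, $\sigma^a$ extends $\rho$ and is extended by $\rho R_a$. So its closed vertices lie in the clique $K_\rho\cup R_a$, and $\sigma^a$ is admissible.

The restriction $\sigma^a$ sets all variables of $T_{j_a}$ in agreement with $\rho\tau_{j_a}$, so it satisfies $T_{j_a}$. Any term satisfied by $\sigma^a$ is satisfied by $\rho R_a$, and so is live at $P_{j_a-1}$. Hence $T_{j_a}$ is the *first* term satisfied by $\sigma^a$.

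It follows that $\sigma^{a+1}$ is a relaxation of $\sigma^a$, so we have built a chain ending in $\rho$. It also follows that the chain determines the terms $T_{j_1},\dots,T_{j_u}$, and therefore the indices. Thus $\rho$ ends at least $\binom{|M|}u\ge(2\Lambda)^u$ chains. ∎

### 5.3. From short runs to size lower bounds

The next notion lets us treat both encodings at once. A *local $s$-refutation* of $G$ is a sequence of $s$-DNFs in the binary variables, ending in the empty one, in which each line is of one of two kinds.

- It is *initial*: for some set of at most two blocks, every clique with one vertex in each of those blocks satisfies a term of the line.
- It follows from at most two earlier lines by a strongly sound inference.

**Lemma 10.** *A $\mathrm{Res}(s)$ refutation of $\text{Bin-Clique}^n_k(G)$ is a local $s$-refutation. A $\mathrm{Res}(t)$ refutation of $\text{Clique}^n_k(G)$ yields a local $t\ell$-refutation of the same size.*

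*Proof.* The first statement is immediate from the definitions.

For the second, consider a unary term, which mentions at most $t$ blocks. Replace it by the disjunction of all choices of one vertex in each of those blocks that make it true. Write each choice as a binary term of at most $t\ell$ literals.

A binary partial assignment induces a unary assignment on the blocks that it sets completely. It satisfies a term of a translated line exactly when the induced assignment satisfies a term of the original line. So inferences remain strongly sound.

Each unary clause or logical axiom mentions at most two blocks and holds for every clique on them. Its translation is therefore initial. ∎

A *$d$-family* for $\rho$ is a nonempty family of positions, closed under subsets, in which each member with fewer than $d$ vertices extends within the family to any given open block.

**Proposition 11.** *Suppose that, with probability at least $1/2$, $\rho$ is tame and has a $d$-family. Then every local $s$-refutation of $G$ has size $S$ satisfying*
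$$\log S\ge\frac d{12s^2\Delta\Lambda}-3.$$

*Proof.* Put $r=\lfloor d/(3s)\rfloor$ and $u=\lfloor r/(4s\Delta\Lambda)\rfloor$. It suffices to prove $S\ge2^{u-1}$, and we may assume $u\ge1$. Suppose $S<2^{u-1}$. By Lemma 9, there is a $\rho$ that has a $d$-family $\mathcal P$ and for which no line has a run of length $r$.

Say that $P\in\mathcal P$ *rejects* a line if $|P|\le sr$ and no term of the line is live at $P$. The empty position rejects the last line. Let $\mathcal D$ be the first line that is rejected, say by $P$.

Suppose $\mathcal D$ is initial. Since $sr+2\le d$, we can extend $P$ to a position $P'$ covering those of the at most two relevant blocks that are open. Then $K_\rho\cup P'$ contains a clique on the relevant blocks. So some term of $\mathcal D$ is live at $P$, a contradiction.

Hence $\mathcal D$ has premises. We build a run for each premise in turn, while enlarging a single position $R\in\mathcal P$ that starts as $P$. Given $P_{j-1}\subseteq R$, stop if no term of the premise is live at $P_{j-1}$, or if the first live term $T_j$ is satisfied by $\rho P_{j-1}$. Otherwise extend $R$ within $\mathcal P$ to cover $\operatorname{bl}(T_j)$. Let $P_j$ be the part of $R$ on $\operatorname{dom}P_{j-1}\cup\operatorname{bl}(T_j)$.

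During the first $r$ steps of both runs, $R$ needs at most $3sr\le d$ vertices, so these extensions exist. By the choice of $\rho$, each run stops in fewer than $r$ steps.

If a run stopped because no term was live, its last position would reject that premise, against the choice of $\mathcal D$. So $\rho R$ satisfies a term of each premise. By strong soundness it satisfies a term of $\mathcal D$. That term is live at $P$, again a contradiction. ∎

## 6. Res(s) and k-Clique: long terms

*Proof of Theorem 3.* We may assume $k\ge\ell^{19}$, since otherwise the bounds are trivial for $C\ge19$. Put
$$\theta=2\ell^2,\qquad b=\lceil4\log\ell\rceil,\qquad D=\lfloor k/\ell^{18}\rfloor,\qquad d=\lfloor D/2\rfloor.$$
Thus $\ell^4\le B<2\ell^4$.

*Properties of $G$.* For large $n$ we have $1-p\le\xi\ln n/k\le\ell^2/k$. By the Chernoff bound, with high probability every vertex lies in at most $\theta n$ non-edges, so Section 5 applies. With high probability $G$ also has the following sparsity property.

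**(S)** For $1\le j\le D$, any $j$ subcubes of dimension at most $2b$, in distinct blocks, span fewer than $4\ell j$ non-edges.

Indeed, there are at most $(k3^\ell)^j\le n^{3j}$ choices of subcubes. Each choice spans at most $j^2B^4/2\le8j^2\ell^{16}$ pairs. It therefore violates (S) with probability at most
$$\Big(\frac{e\cdot8j^2\ell^{16}}{4\ell j}\cdot\frac{\ell^2}k\Big)^{4\ell j}\le\Big(\frac{2e}\ell\Big)^{4\ell j}\le n^{-4j}.$$
A union bound proves (S). Fix such a graph $G$. We show that every tame $\rho$ has a $d$-family.

*Available vertices.* Call a vertex of $Q_i$ *available* if it is adjacent to all of $K_\rho$. By (S) with $j=2$, each vertex of $K_\rho$ forms a non-edge with fewer than $8\ell$ vertices of $Q_i$. By (T1), each $Q_i$ therefore has at least $B-96\ell^3\ge16\ell$ available vertices.

*Closure.* Call a set $I$ of open blocks *saturated* if, for every open block $i\notin I$, fewer than $8\ell$ non-edges join $Q_i$ to $\bigcup_{j\in I}Q_j$. Repeatedly adding a block that violates this condition produces the least saturated superset $\operatorname{cl}(I)$. This operation is monotone, and $\operatorname{cl}(\emptyset)=\emptyset$.

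If $1\le|I|\le D/2$, then $|\operatorname{cl}(I)|<2|I|$. Otherwise, after $|I|$ additions, we would have $2|I|$ subcubes spanning at least $8\ell|I|$ non-edges, contrary to (S).

*The family.* Let $\mathcal P$ consist of the positions $P$ with $|P|\le d$ that extend to a position with domain $\operatorname{cl}(\operatorname{dom}P)$. This family contains $\emptyset$ and is closed under subsets.

Take $P\in\mathcal P$ with $|P|<d$, and an open block $i$. Put $I=\operatorname{cl}(\operatorname{dom}P)$ and $J=\operatorname{cl}(\operatorname{dom}P\cup\{i\})$. Then $I\subseteq J$ and $|J|\le D$. First extend $P$ to $I$.

By (S), every nonempty subset of $J\setminus I$ has a block whose subcube has fewer than $8\ell$ non-edges to the other subcubes of that subset. So we can order $J\setminus I$ in such a way that each subcube has fewer than $8\ell$ non-edges to the earlier ones. Each also has fewer than $8\ell$ non-edges to the subcubes of $I$, because $I$ is saturated.

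Choose vertices in this order. At each step fewer than $16\ell$ available vertices are excluded, so we reach a position with domain $J$. Its part on $\operatorname{dom}P\cup\{i\}$ lies in $\mathcal P$. Hence $\mathcal P$ is a $d$-family.

*The bound.* By Lemma 8, Proposition 11 applies. We have
$$d\ge\frac{k}{4\ell^{18}},\qquad\Delta\le48\ell^{10},\qquad\Lambda\le\ell^{O(s/\ell)},\qquad s^2\le\ell^24^{s/\ell}.$$
A refutation of either formula has size $S\ge2$, so $4\log S\ge\log S+3$. With Lemma 10, this gives $\log S\ge k/\ell^{C(1+s/\ell)}$ for an absolute constant $C$. That is part 1. Part 2 is the case $s=t\ell$, since $1+t\le2t$. ∎

## 7. Res(s) and the binary weak Pigeonhole Principle

*Proof of Theorem 4.* Here blocks are pigeons and strings are holes. Fix $0<\beta<1/2$ with binary entropy at most $\delta/2$. Put
$$\theta=\lceil m\ell/n\rceil,\qquad b=\lceil3\beta^{-1}\log\theta\rceil,\qquad d=\lfloor n^{1-\delta}\rfloor.$$
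The theorem is trivial unless $(m\ell/n)^C\le n$. Taking $C$ large, we may therefore assume $m\le n^2$, $b\le\ell/2$ and $\theta^3\le n^{\delta/2}$. Each vertex lies in $m-1\le\theta n$ non-edges, so Section 5 applies. Note that $B\ge\theta^6$.

Call a hole *free* if no closed pigeon occupies it. For a set $J$ of open pigeons, let $N(J)$ be the set of free holes in $\bigcup_{i\in J}Q_i$.

*Claim. With high probability, $\rho$ is tame and $|N(J)|\ge2|J|$ whenever $|J|\le2d$.*

To prove the claim, condition on the closed pigeons and their holes. The open patterns are then independent and identically distributed. Given the number of stars, the starred coordinates and the remaining bits of a pattern are uniform.

Fix $1\le j\le2d$ and a set $H$ of at most $8j$ holes. Its density $\mu$ is at most $8j/n\le16n^{-\delta}$. Let $f$ be its indicator function, and let $Q$ be a random open subcube. The Fourier expansion of $f$ gives
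$$\mathbb E\Big[\Big(\frac{|Q\cap H|}{|Q|}\Big)^2\Big]=\sum_{A\subseteq[\ell]}\hat f(A)^2\Pr[A\text{ contains no star}]\le n^{\delta/2}\mu^2+\mu(1-\beta)^b\le\frac{17\mu}{\theta^3}.$$
Here we used $|\hat f(A)|\le\mu$ for the at most $n^{\delta/2}$ sets with $|A|\le\beta\ell$, and Parseval's identity for the other sets. By Markov's inequality, for large $n$,
$$\Pr\big[|Q\cap H|\ge|Q|/2\big]\le z:=\frac j{n\theta^2}.\tag{4}$$
Note that $n^{-2}\le z\le1$.

Suppose $\rho$ is tame and some $J$ of size $j$ has $|N(J)|<2j$. Scan $J$ in order, and put $i$ into a set $J_0$ if less than half of $Q_i$ is covered by the subcubes already in $J_0$.

By (T1), each $Q_i$ has fewer than $6\theta\le B/4$ occupied holes. So each $i\in J_0$ contributes at least $|Q_i|/4$ new free holes, and $\sum_{i\in J_0}|Q_i|\le8j$. Thus $|J_0|\le8j/B$, and $H=\bigcup_{i\in J_0}Q_i$ has at most $8j$ holes. Moreover, $H$ covers at least half of $Q_i$ for every $i\in J\setminus J_0$.

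For fixed $J$ and $J_0$, expose the patterns of $J_0$ and apply (4) to the others. The probability that some pair $(J,J_0)$ has these properties is at most
$$\binom mj2^jz^{\,j-8j/B}\le\Big(\frac{2em}{n\theta^2}\,n^{16/B}\Big)^j\le\Big(\frac{4e}\theta\Big)^j.$$
The sum over $j\ge1$ tends to zero. Together with Lemma 8, this proves the claim.

The expansion yields a $d$-family by the argument of Feldman, Friedman and Pippenger [11], which we recall. Positions are partial matchings of open pigeons to free holes in their subcubes. For a position $P$, define the submodular function
$$f_P(J)=|N(J)\setminus\operatorname{holes}(P)|-|J\setminus\operatorname{dom}P|.$$
Let $\mathcal P$ consist of the positions with $|P|\le d$ and $f_P(J)\ge0$ for all $|J|\le2d$. The empty position is in $\mathcal P$. Removing a pair from $P$ never decreases $f_P$, so $\mathcal P$ is closed under subsets.

Let $P\in\mathcal P$ with $|P|<d$, and let $i\notin\operatorname{dom}P$ be open. Call $J$ *tight* if $|J|\le2d$ and $f_P(J)=0$. By expansion, a tight set has $|J|\le|P|<d$. By submodularity, the union of two tight sets is then tight. So the union $W$ of all tight sets that avoid $i$ is tight.

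Since $f_P(W\cup\{i\})\ge0$, some hole $a\in N(\{i\})$ lies outside both $N(W)$ and $\operatorname{holes}(P)$. Match $i$ to $a$. If $i\in J$, then $f_P(J)$ is unchanged. If $i\notin J$, then $f_P(J)$ drops by one only when $a\in N(J)$, and such a $J$ is not tight. So the extended position is in $\mathcal P$, and $\mathcal P$ is a $d$-family.

Finally, apply Lemma 10 and Proposition 11. With constants depending only on $\delta$, we have $\Delta=\theta^{O(1)}$, $\Lambda\le\theta^{O(s/\ell)}$ and $s^2\le\theta^24^{s/\ell}$. The additive constant is absorbed as in Section 6, and the theorem follows. ∎

## 8. Final remarks

We have not proved the optimal bound $n^{\Omega(k)}$ in $\mathrm{Res}(\log n)$. Theorem 3 loses a polylogarithmic factor in the exponent, so it says nothing when $k=O(\log n)$. For random graphs with $k=\Theta(\log n)$, our bounds cease to be superpolynomial at $s=\Theta(\sqrt{\log n})$.

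A second question is whether the exponent $k/s^2$ of Theorem 1 can be raised to $k/s$, or further. Our proof pays one factor $s$ because only a fraction of about $1/s$ of the bits stay free. It pays another because subcubes of that size let Adversary maintain cliques of only about $k/s$ vertices. By the upper bound of Theorem 2, extendability alone cannot give more than $k/s$.

Lastly, Theorem 4 is trivial for $m=n^2$, whereas the bound of [8] for shorter terms holds for every $m$. Our method leaves open the complexity of $\text{Bin-PHP}^{n^2}_n$ in $\mathrm{Res}(\log n)$.
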